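# The Minimax Regret of a Factored MDP Structure Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the minimax regret of episodic factored Markov decision processes (FMDPs) depends on the factored structure, a question left open by Tian, Qian and Sra. For every 3-CNF formula $\varphi$ we construct a Boolean structure of polynomial size and determine its minimax regret up to logarithmic factors. With a fixed initial state, or a long horizon, the regret over $T$ steps is $\tilde\Theta(\sqrt{2^{\mathrm{val}(\varphi)}T})$ for large $T$, where $\mathrm{val}(\varphi)$ is the largest number of simultaneously satisfiable clauses. Consequently, unless P = NP, no efficiently computable function of the structure describes the minimax regret, even up to a stretched-exponential factor. It is also NP-hard to recognize the structures on which the guarantee of F-EULER is tight from a fixed initial state. The inapproximability persists for alphabets larger than any given constant.

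## 1 Introduction

A reinforcement learning agent acts in an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps. Its regret is the reward it loses relative to an optimal policy. With $S$ states, $A$ actions and $T=KH$ steps, the best achievable worst-case regret is $\tilde\Theta(\sqrt{HSAT})$ for large $T$ [2, 8]. In the tabular setting, a few cardinalities therefore determine the difficulty of learning.

**Background and our focus.** In an FMDP [3] the state has $m$ components, and each is drawn from a table that reads only a known subset of the variables, called its scope. Tian, Qian and Sra [1] proved that their algorithm F-EULER has regret $\tilde O(\sum_i\sqrt{HX[I_i]T})$, plus a term for unknown rewards. Here $X[I_i]$ is the number of rows of the $i$th table. They matched this bound when a largest table reads an action and its component lies on a loop of the influence graph.

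They also observed that the bound is loose for some structures, and asked for the right lower bound for every choice of transition and reward scopes. One would hope for an answer in terms of loops, paths or cuts. We show that there is no efficiently computable answer unless P = NP.

**Main difficulty.** A structure prescribes wires but no gates. Minimax regret is a supremum over all stochastic tables on those wires, so a reduction cannot simply build a circuit that evaluates a formula. When the formula is far from satisfiable, we must exhibit a learner with small regret for *every* choice of tables. This includes tables that mix signals, share a wire at random, or transmit only on rare occasions.

**Our contributions.** We associate a structure with each 3-CNF formula and prove upper and lower bounds on its minimax regret. For Boolean components the bounds match, and the exponent of the leading coefficient is the MAX-SAT value of the formula (Theorem 1). A version with some slack holds for larger alphabets (Theorem 2).

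It follows that minimax regret is NP-hard to approximate within a factor $2^{m^{1/12}}$. Unless NP = coNP, nearly tight upper bounds do not even have short certificates (Theorem 3). Recognizing when the F-EULER guarantee is tight is also NP-hard (Corollary 4). Unconditionally, allowing the initial state to vary can raise the minimax regret by a power of the table size (Corollary 5).

The main new ingredient is a trade-off forced by stationarity (Lemma 7). A loop that retains a signal for many laps must devote an entire path to it, and this limits the information that can cross the path.

### 1.1 Related work

**Regret bounds for FMDPs.** Osband and Van Roy [4] and Xu and Tewari [5] gave bounds polynomial in the table sizes. Chen et al. [6] improved the dependence on $m$ in [1], and Rosenberg and Mansour [7] gave a lower bound that grows with the number of components. The lower bounds in [1, 5–7] either impose conditions on the structure or use a structure designed to be hard. None of them determines the regret of an arbitrary given structure.

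**Rates for special structures.** Sharper rates are known for MDPs with exogenous dynamics [9, 10]. Lu [11] expresses the sample complexity of constrained FMDPs through influence cones, which graph search computes. Our structures also have mostly exogenous dynamics, but no polynomial-time graph computation yields their rates unless P = NP.

**Hardness of statistical quantities.** Planning in succinct MDPs is intractable [12]. Our question is different: the input contains no tables, and the learner has unlimited computation. Closer precedents are:

- feedback graphs, whose minimax regret involves the independence number [13];
- the intractability of the instance-dependent logarithmic regret constant of an MDP [14];
- the undecidability of bandit learnability for general classes [15].

We know of no earlier hardness result for the minimax regret of a factored structure.

**Techniques.** We borrow from Even, Itai and Shamir [16] the gadget in which a path chooses one of two branches per variable and leaves the other to the clauses. They used it for integral two-commodity flow. Our task is to enforce the same exclusion against arbitrary stochastic tables, and to make regret detect it. Without a second commodity, the maximal image size of a network with a common alphabet is given by a flow [17]. We also use standard contraction arguments for Bayesian networks [18] and Assouad's method [20].

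## 2 Preliminaries and problem formulation

### 2.1 Factored MDPs

We use the stationary model of [1]. A state is a tuple $s=(s[1],\dots,s[m])$, and $x=(s,a)$ is a state-action pair. Transitions have the form
$$P(s'\mid x)=\prod_{i=1}^m P_i\big(s'[i]\mid x[I_i]\big).$$
We call $P_i$ a *table* and a value of $x[I_i]$ a *row*. The reward lies in $[0,1]$, and its law depends only on $x[J]$.

A *structure* $\Sigma$ lists the alphabets and the scopes $I_1,\dots,I_m,J$. As in [1], a table may ignore part of its scope. Our structures are normal in the sense of [1], with one action component and one reward component.

### 2.2 Minimax regret of a structure

If episode $k$ starts at $s_{k,1}$ and uses policy $\pi_k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$
Define
$$\mathfrak R_{\rm arb}(\Sigma,H,K)=\inf_{\text{algorithms}}\ \sup_{\mathcal M,\ (s_{k,1})}\mathbb E[\mathrm{Regret}(K)],$$
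where $\mathcal M$ ranges over FMDPs with structure $\Sigma$ and the initial states are arbitrary, as in [1]. Define $\mathfrak R_{\rm fix}$ in the same way, with all episodes starting from one state.

Every result below holds whether the reward is known or unknown. In both cases the reward scope $J$ is part of the structure.

**Notation.** Let $S$ be the number of states. The integer $q\ge2$ is a fixed alphabet parameter, and $\lesssim$ hides constants depending only on $q$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $\log(ST)$. Since $m\le\log_2S$, they hide powers of $m$, which is the convention of [1]. We write $\mathrm{TV}$ for total variation distance and $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

## 3 Structures from formulas and regret bounds

Let $\varphi$ have $N\ge3$ clauses and $n$ variables, each of which occurs. Every clause has three literal occurrences, with repetitions allowed. Set
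$$B=3N,\qquad p=n(B+1)+3,\qquad r=q^3B^9,\qquad D=(2r+1)p.$$
A *line* is a chain of new components, each having only the preceding variable in its scope.

**Definition 1 (The structure $\Sigma_q(\varphi)$).** The first three parts are arranged in layers $0,\dots,p-1$.

1. **Ring.** There are junctions $c_0,\dots,c_n$, with $c_i$ in layer $i(B+1)$. Each of the two literals $\ell$ of variable $i$ has a *branch* $u_{\ell,1},\dots,u_{\ell,B}$ occupying the layers between $c_{i-1}$ and $c_i$. The scope of $u_{\ell,j}$ consists of its predecessor ($c_{i-1}$ if $j=1$) and the end of its feed. For $i\ge1$, the scope of $c_i$ consists of the ends of the two branches. A line from $c_n$ ends at a component $v$ in layer $p-1$.
2. **Feeds.** Each branch component has its own *source*, a component in layer $0$ with empty scope. Its *feed* is this source followed by a line that ends one layer before the branch component.
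3. **Clauses.** Number the literal occurrences $1,\dots,B$. If occurrence $j$ is the literal $\ell$, its *tap* is $u_{\ell,j}$. A private line leads from each tap to layer $p-3$. Each clause has a component in layer $p-2$ whose scope consists of the ends of its three lines. These components form the vector $z=(z_1,\dots,z_N)$. A component $y$ in layer $p-1$ has scope $z$.
4. **Return line.** A line $d_1,\dots,d_{rp}$ starts from $y$. The scope of $c_0$ is $\{v,d_{rp}\}$.
5. **Action line.** A line $g_1,\dots,g_D$ starts from the action. The reward scope is $J=\{c_0,g_D\}$.

Clause components have $q(q-1)^2$ values. The action and all other components take values in $\{0,\dots,q-1\}$.

The structure has $m=O(N^{11})$ components and can be built in polynomial time. For $q=2$ every variable is Boolean. Every scope except that of $y$ has at most three variables. The table of $y$ has $X$ rows, and its effective size will turn out to be about $\Lambda$, where
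$$X=\big(q(q-1)^2\big)^N,\qquad \Lambda=X\,(1-1/q)^{N-\mathrm{val}(\varphi)}.$$

**Theorem 1 (Minimax regret, Boolean components).** Let $q=2$, $H\ge3D$ and $K\ge X^2H$. The structure $\Sigma_2(\varphi)$ satisfies
$$\mathfrak R_{\rm fix}=\tilde\Theta\Big(\sqrt{2^{\mathrm{val}(\varphi)}\,T}\Big),\qquad 
\mathfrak R_{\rm arb}=\tilde\Theta\Big(\sqrt{2^{\mathrm{val}(\varphi)}\,T}+\sqrt{2^NK}\Big).$$

The two rates agree once $H\ge2^N$. The component $y$ lies on a loop but reads no action, so the lower bounds of [1] do not apply to it.

Changing the signs of literals in $\varphi$ only moves taps between sibling branches. It preserves every scope size, the set of components on loops, and the set influenced by the action. Yet it can change the regret by a power of $X$.

The nondegenerate lower bounds of [1] assume at least three values per component. The next theorem covers such alphabets.

**Theorem 2 (Minimax regret, larger alphabets).** Let $q\ge3$, $H\ge3D$ and $K\ge X^2H$. The structure $\Sigma_q(\varphi)$ satisfies
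$$\tilde\Omega\big(\sqrt{\Lambda T}\big)\le\mathfrak R_{\rm fix}\le\tilde O\big(\sqrt{(4q)^n\Lambda T}\big).$$
The same bounds hold for $\mathfrak R_{\rm arb}$ with $\sqrt{XK}$ added inside both.

Repeating clauses increases $N$ without changing $n$. The factor $(4q)^n$ can therefore be made smaller than any fixed positive power of $X$.

## 4 Hardness of characterizing the minimax regret

In this section the input is a structure together with $H$ and $K$ written in binary.

**Theorem 3 (Inapproximability).** Fix integers $q\ge2$ and $b\ge2$, and let $\mathfrak R$ be either $\mathfrak R_{\rm arb}$ or $\mathfrak R_{\rm fix}$. Consider inputs with all alphabet sizes in $[q,q^3]$ and $K\ge(SH)^b$.

(a) It is NP-hard to approximate $\mathfrak R$ within a factor $2^{m^{1/12}}$.

(b) Suppose a polynomial-time verifier accepts only true statements of the form "$\mathfrak R\le U$". Unless NP = coNP, it cannot accept, for every input, a polynomial-length certificate for some $U\le2^{m^{1/12}}\mathfrak R$.

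The condition on $K$ shows that the hardness lies in the coefficient of $\sqrt T$, and not in a burn-in term. Part (b) excludes any formula that minimizes an efficiently computable quantity over cuts, orderings or decompositions of the graph, even if the minimization is itself intractable.

**Corollary 4 (Tightness of the F-EULER guarantee).** Let $U=\sum_i\sqrt{HX[I_i]T}$ and $X=\max_iX[I_i]$. There is a constant $C$ such that, for all fixed $\eta>0$ and $b\ge2$, it is NP-hard to distinguish
$$\mathfrak R_{\rm fix}\ge U/\log^C(ST)\qquad\text{from}\qquad \mathfrak R_{\rm fix}\le U/X^{1/16-\eta}.$$
This holds for Boolean structures with $H\le3m$ and $K\ge(SH)^b$.

In tabular MDPs, a fixed initial state already gives the full minimax rate once $H$ is at least logarithmic in $S$ [8]. Factored structures behave differently.

**Corollary 5 (Initial states).** There are Boolean structures with $X=2^{m^{\Omega(1)}}$ and horizons $H\le3m$ such that, for all $K\ge X^2H$,
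$$\mathfrak R_{\rm fix}=\tilde\Theta(X^{1/4}\sqrt T),\qquad \mathfrak R_{\rm arb}=\tilde\Theta(X^{1/2}\sqrt T).$$

## 5 Proof sketch

We describe the Boolean case. The appendices contain complete proofs for all $q$.

**The prediction problem.** An action at step $h$ affects only the reward at step $h+D$, so the learner must predict $c_0$ that far ahead. The sources visible at step $h$ cross the ring and select a row $z$ of the large table. The resulting $y$ travels down the return line and must then survive $r$ laps of the ring. The large table is costly to learn only if the sources can select many rows *and* the ring remembers $y$.

**The trade-off.** Both tasks use the same stationary tables. If one lap loses even an inverse-polynomial fraction of the signal, then $r$ laps erase the influence of $y$. Otherwise each variable has a branch whose components nearly ignore their feeds. Declare the literals of these branches false. A violated clause then receives almost no information from the sources, so about $2^{\mathrm{val}(\varphi)}$ rows at most can be selected.

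Rarely selected rows contribute to regret through the square roots of their probabilities. We therefore prove this statement for $\sum\sqrt{P(\cdot)}$ rather than for Shannon entropy.

**Regret bounds.** Clause components can still produce all $2^N$ rows from their own noise. The learner cannot foresee that noise, so errors in the corresponding rows average out in its prediction. For the lower bound, an optimal assignment routes the memory along false branches and the sources through true ones. This embeds about $2^{\mathrm{val}(\varphi)}$ testing problems.

**Arbitrary initial states.** An initial state can load the sources once, after which they fall silent. The two tasks then take place at different times and no longer conflict. This gives one hard decision per episode and the term $\sqrt{2^NK}$.

## 6 Conclusion

The minimax regret of a factored structure can encode MAX-SAT. The structure-dependent bounds of [1] can be refined on particular classes. Unless P = NP, they cannot be completed to an efficiently computable bound that is tight for all transition and reward scopes.

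Our construction uses a restricted reward scope, one large transition scope and a growing number of components. It makes no claim about unrestricted rewards, or about a fixed graph with growing alphabets. The hidden powers of $m$ are large and have not been optimized. It remains open whether the exponent $1/16$ in Corollary 4 can be raised to $1/2$.

## A The trade-off between memory and information

Fix arbitrary tables on $\Sigma_q(\varphi)$. Represent each transition of each component as a function of its row and an independent noise variable.

*Lap $h$* of an episode consists of the layer-$j$ components at step $h+j$, for $0\le j<p$. Write $c$ for its value of $c_0$ and $w$ for its vector of sources. Given these, the lap has a law $P(\cdot\mid c,w)$. For $h\ge2$ the sources are fresh independent draws, and averaging over them gives $P(\cdot\mid c)$. Define
$$\theta=\max_{c,c'}\mathrm{TV}\big(P(v\in\cdot\mid c),P(v\in\cdot\mid c')\big),\qquad 
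\chi(c)=\mathbb E_w\sqrt{\sum_z\frac{P(z\mid c,w)^2}{P(z\mid c)}}.$$
Terms with zero denominator are omitted. The coefficient $\theta$ measures the memory of one lap, and $\chi$ measures the information passing from the sources to the row.

For a finite random variable $U$, let $\Phi(U)=\sum_u\sqrt{P(U=u)}$. Directly from this definition,
$$\Phi(f(U))\le\Phi(U),\qquad \Phi(U,V)\le\Phi(U)\max_u\Phi(V\mid U=u). \tag{A.1}$$
By Cauchy–Schwarz, a set of $t$ outcomes with total probability $\lambda$ contributes at most $\sqrt{t\lambda}$ to $\Phi$.

**Lemma 6 (Bottleneck bound).** If $w\to U\to z$ is a Markov chain under $P(\cdot\mid c)$, then $\chi(c)\le\Phi(U)$. In particular, $\chi(c)\le\sqrt X$.

*Proof.* Suppress $c$. Cauchy–Schwarz gives
$$P(z\mid w)^2\le P(z)\sum_uP(z\mid u)\frac{P(u\mid w)^2}{P(u)}.$$
Divide by $P(z)$, sum over $z$, and bound the $\ell_2$ norm by the $\ell_1$ norm. This yields
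$$\chi\le\mathbb E_w\sum_u\frac{P(u\mid w)}{\sqrt{P(u)}}=\Phi(U).$$
For the last claim take $U=z$. ∎

**Lemma 7 (Trade-off).** For all tables and all $c$,
$$\theta^r\chi(c)\le\kappa\sqrt\Lambda,$$
where $\kappa=e^3$ if $q=2$, and $\kappa=(4q)^{n/2}$ if $q\ge3$.

*Proof.* Put $\delta=1/(qB^4)$. If $\theta\le1-\delta^2$, then
$$\theta^r\chi(c)\le e^{-qB}\sqrt X\le e^{-qB}q^{B/2}\le1.$$
Assume from now on that $\theta>1-\delta^2$. We use the overlap $1-\mathrm{TV}$ and the facts in Lemma 12.

*Step 1: extracting an assignment.* Feeds are private, so with the sources averaged out, $c_0,\dots,c_n,v$ is a Markov chain. Contraction coefficients are submultiplicative. Hence for each $i$ there are values $\alpha\ne\beta$ of $c_{i-1}$ under which the laws of $c_i$ have overlap less than $\delta^2$.

Given $c_{i-1}$, the two branch ends are independent, and $c_i$ is generated from them. The product of their two overlaps is therefore less than $\delta^2$. Choose a branch whose end has overlap less than $\delta$, and declare its literal false.

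Let this assignment violate $t$ clauses, so $t\ge N-\mathrm{val}(\varphi)$. The $3t$ taps of these clauses are distinct components, all on chosen branches. Let $U_i$ be the vector of those on the $i$th chosen branch, and let $t_i$ be its length. Then $\sum_it_i=3t$.

*Step 2: a chosen branch rarely switches.* Given $c_{i-1}$, the chosen branch $u_1,\dots,u_B$ is a Markov chain. By data processing, the laws of each $u_j$ under $\alpha$ and $\beta$ have overlap less than $\delta$. Let $\alpha_j$ and $\beta_j$ be most likely values under these two laws.

Since $P_\beta(u_j=\beta_j)\ge1/q>\delta$, we have $P_\alpha(u_j=\beta_j)\le\delta$. In particular $\alpha_j\ne\beta_j$. For $j<j'$,
$$P(u_{j'}=\beta_{j'}\mid u_j=\alpha_j)\le\frac{P_\alpha(u_{j'}=\beta_{j'})}{P_\alpha(u_j=\alpha_j)}\le q\delta,$$
and the same holds with $\alpha$ and $\beta$ exchanged. These transition probabilities do not depend on $c_{i-1}$.

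Mark an entry $u_j$ of $U_i$ with $\alpha$ if it equals $\alpha_j$, and with $\beta$ if it equals $\beta_j$. A *switch* is a marked entry whose mark differs from the preceding mark. By a union bound and the strong Markov property, for every value of $c_{i-1}$,
$$P(U_i\text{ has at least }s\text{ switches}\mid c_{i-1})\le(Bq\delta)^s=B^{-3s}.$$

At most $2B^s(q-1)^{t_i}$ values of $U_i$ have exactly $s$ switches. Indeed, once the first mark and the positions of the switches are fixed, one value is forbidden at every position. A vector with no marks is counted under either first mark. Since $B\ge9$,
$$\Phi(U_i\mid c_{i-1})\le\sqrt2\,(q-1)^{t_i/2}\sum_{s\ge0}B^{-s}\le2(q-1)^{t_i/2}.$$
By (A.1),
$$\Phi(U_i,c_i\mid c_{i-1})\le\sqrt{4q}\,(q-1)^{t_i/2}. \tag{A.2}$$

*Step 3: a sharper bound for $q=2$.* Now $c_{i-1}$ equals $\alpha$ or $\beta$; by symmetry, say $\alpha$. Every entry is marked. If $U_i$ is nonempty, its only switch-free value other than the all-$\alpha$ vector has probability at most $\delta$. Also, $c_i$ takes one fixed value with probability at least $1-\delta^2$, by the overlap bound in Step 1.

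Thus there are at most four switch-free values of $(U_i,c_i)$, and all but one have total probability at most $2\delta$. The values with $s\ge1$ switches number at most $4B^s$ and contribute at most $2B^{-s}$. Hence
$$\Phi(U_i,c_i\mid c_{i-1})\le1+\sqrt{6\delta}+\frac2{B-1}\le1+\frac3B. \tag{A.3}$$

*Step 4: combining the branches.* Given the preceding pairs, the law of $(U_i,c_i)$ depends only on $c_{i-1}$. Apply (A.1) with (A.2), or with (A.3) and $n\le B$, to get
$$\Phi(U_1,\dots,U_n)\le\kappa(q-1)^{3t/2}.$$
Let $U$ consist of $U_1,\dots,U_n$ and the components of the $N-t$ satisfied clauses. The remaining clause components are generated from $U_1,\dots,U_n$ by private noise, so $w\to U\to z$ is a Markov chain. Lemma 6 and (A.1) give
$$\chi(c)\le\kappa(q-1)^{3t/2}\big(q(q-1)^2\big)^{(N-t)/2}=\kappa\sqrt{X(1-1/q)^t}\le\kappa\sqrt\Lambda. \qquad ∎$$

## B Regret upper bounds

We allow the reward to be unknown in this appendix.

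### B.1 Regret decomposition

The action influences only $g_1,\dots,g_D$. For $h\le H-D$, let $\mu(o\mid s)$ be the probability that $c_0=o$ at step $h+D$, given $s_h=s$. Let $\rho(o,a)$ be the mean reward when $c_0=o$ and $g_D$ is obtained by sending $a$ down the action line.

Given the history and the action at step $h$, the reward at step $h+D$ has mean
$$Q(s_h,a_h)=\sum_o\mu(o\mid s_h)\rho(o,a_h).$$
The first $D$ rewards do not depend on the actions. Moreover, $\mu(\cdot\mid s)$ reads only components that actions cannot influence. Therefore, for every algorithm,
$$\mathbb E[\mathrm{Regret}(K)]=\mathbb E\sum_{k=1}^K\sum_{h=1}^{H-D}\Big(\max_aQ(s_{k,h},a)-Q(s_{k,h},a_{k,h})\Big). \tag{B.1}$$
We call the summand the *gap* of the chosen action.

The *cone* of step $h$ consists of $c_0$ at step $h+D$, called the *output*, and its ancestors after step $h$ in the time-unrolled network. Write $c^j,v^j,z^j,y^j$ for the values of $c_0,v,z,y$ in lap $h+jp$. By the lengths in Definition 1:

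- the output is $c^{2r+1}$;
- $c^{j+1}$ is drawn from $v^j$ and one symbol of the return line;
- for $j<r$ that symbol descends from the contents of the return line at step $h$, and for $j\ge r$ it descends from $y^{j-r}$.

In particular, the only instances of $y$ in the cone are $y^0,\dots,y^r$, and none of them is an ancestor of another.

### B.2 The algorithm

A lap is *complete* if it ends by step $H$. The *type* of lap $h$ is $*$ if $h=1$, and its value of $c_0$ otherwise. Let $L=C_q\log(ST)$ for a sufficiently large constant $C_q$.

Throughout, $M(\cdot)$ denotes one plus the number of observations in earlier episodes. Thus $M(\tau)$ refers to complete laps of type $\tau$, and $M(\tau,z)$ to those among them with row $z$. In each episode the algorithm does the following.

1. For every component except $y$, form the empirical table. For $y$, form a separate empirical table $\hat P^\tau_y$ from the complete laps of each type $\tau$. Unobserved rows are uniform.
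2. Let $\hat\rho(o,a)$ average the past rewards at steps $h+D$ for which $a_h=a$ and the output was $o$. It is $0$ if there are none. Put $\bar\rho(o,a)=\min\{1,\hat\rho(o,a)+\sqrt{L/M(o,a)}\}$.
3. At step $h\le H-D$, compute the law $\hat\mu$ of the output under the empirical tables, starting from $s_h$. Each lap uses the $y$-table of its own type. Play an action maximizing $\sum_o\hat\mu(o)\bar\rho(o,a)$. At later steps play any action.

### B.3 Failure event

Write $\Delta^\tau=\hat P_y^\tau-P_y$.

**Lemma 8 (Failure probability).** At the start of each episode, the following hold except with probability $1/T$.

(i) Every empirical row has squared Hellinger error $\lesssim L/M(\text{row})$.

(ii) For all $o$ and $a$, $0\le\bar\rho(o,a)-\rho(o,a)\le2\sqrt{L/M(o,a)}$.

(iii) Let $c\ne*$ be a type. Let $\pi(z)$ be either $P(v,z\mid c)$ or $P(v,z\mid c,w)$, for a fixed $v$ and a $w$ of positive probability. Then for every value of $y$,
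$$\Big|\sum_z\pi(z)\Delta^c(y\mid z)\Big|\lesssim\frac L{\sqrt{M(c)}}\sqrt{\sum_z\frac{\pi(z)^2}{P(z\mid c)}}+\sum_z\frac{\pi(z)}{M(c,z)}.$$
If the initial state is fixed, this also holds for type $*$. In that case the law of the first lap is used both for $\pi$ and in the denominator.

*Proof.* Successive draws from a row are i.i.d., also when restricted to laps of one type, since the type is determined before the draw. So (i) follows from Lemma 13 and a union bound over rows and sample sizes.

The noise that carries $a_h$ down the action line and generates its reward is independent of $a_h$, of the output, and of earlier samples. Hoeffding's inequality and a union bound give (ii).

For (iii), call the noise of all components of a lap except $c_0$ the noise of that lap. Distinct laps have disjoint noise. In each episode, reveal first the initial state and all noise outside laps $1,2,\dots$, and then reveal these laps in order. The type of a lap is known before its noise is revealed. Hence the successive complete laps of type $c$ are i.i.d. with law $P(\cdot\mid c)$. We extend this sequence by independent draws if necessary.

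Fix its first $t\ge1$ terms, and let $t_z$ be the number with row $z$. Conditionally on the rows, the values of $y$ are independent. By Hoeffding's inequality, except with probability $2e^{-L}$,
$$\Big|\sum_{z:t_z>0}\pi(z)\Delta^c(y\mid z)\Big|\le\sqrt{L\sum_{z:t_z>0}\frac{\pi(z)^2}{t_z}}.$$
By the Chernoff bound, except with probability $Xe^{-L}$, we have $t_z\ge tP(z\mid c)/2$ whenever $tP(z\mid c)\ge8L$. Every observed row then satisfies $t_z\ge tP(z\mid c)/(8L)$, which gives the first term.

An unobserved row contributes at most $\pi(z)$, which the second term covers. This also handles $t=0$. With a fixed initial state the first laps are i.i.d., so the same argument applies to them.

There are polynomially many events in $S$ and $T$, so a union bound completes the proof. ∎

### B.4 Prediction error

**Lemma 9 (Prediction error).** Suppose the conclusions of Lemma 8 hold in episode $k$, and let $h\le H-D$. Let $\mathbb E_h$ denote expectation in the true model given the history through $s_h$. Then
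$$\mathrm{TV}(\hat\mu,\mu)\le\tilde O\bigg(\mathbb E_h\Big[\sum_{\text{cone}\setminus y}\frac1{\sqrt{M(\text{row})}}+\sum_{j=0}^r\frac1{M(\tau_j,z^j)}+\sum_{j=1}^r\frac1{\sqrt{M(\tau_j)}}\Big]+\Gamma_h\bigg). \tag{B.2}$$
Here $\tau_j$ is the type of lap $h+jp$, and the first sum runs over the rows used by cone variables other than $y$. For $h\ge2$, with $(c,w)$ read from $s_h$,
$$\Gamma_h=\frac{\theta^r}{\sqrt{M(c)}}\sqrt{\sum_z\frac{P(z\mid c,w)^2}{P(z\mid c)}}.$$
For $h=1$ we may take $\Gamma_1=\mathbb E_1[M(*,z^0)^{-1/2}]$. If the initial state is fixed, we may instead take $\Gamma_1=k^{-1/2}$.

*Proof.* For $0\le j\le r+1$, let $\mathbb P_j$ be the law of the cone when $y^j,\dots,y^r$ use empirical tables and every other variable uses its true table. Then $\mathbb P_{r+1}$ is the true law. Let $\hat{\mathbb P}$ use empirical tables everywhere.

*Step 1: from $\hat{\mathbb P}$ to $\mathbb P_0$.* Let $G\le mD$ be the sum of the total variation errors of the rows used by cone variables other than $y$. Coupling the variables in time order gives $\mathrm{TV}(\hat{\mathbb P},\mathbb P_0)\le\mathbb E_{\mathbb P_0}G$. By Lemma 12,
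$$\mathbb E_{\mathbb P_0}G\le2\,\mathbb E_hG+2mD\,\mathsf H^2(\mathbb P_0,\mathbb P_{r+1}).$$
The laws $\mathbb P_j$ and $\mathbb P_{j+1}$ differ only in the conditional law of $y^j$. All earlier variables have their true law under both. Thus
$$\mathsf H^2(\mathbb P_j,\mathbb P_{j+1})=\mathbb E_h\,\mathsf H^2\big(\hat P_y^{\tau_j}(\cdot\mid z^j),P_y(\cdot\mid z^j)\big).$$
The triangle inequality and Cauchy–Schwarz give
$$\mathsf H^2(\mathbb P_0,\mathbb P_{r+1})\le(r+1)\sum_{j=0}^r\mathsf H^2(\mathbb P_j,\mathbb P_{j+1}).$$
Since $r,D\le m$, Lemma 8(i) bounds this step by the first two sums in (B.2).

*Step 2: from $\mathbb P_j$ to $\mathbb P_{j+1}$.* Fix an output value $o$. Let $\omega$ consist of $c^j$ and those return-line symbols at step $h+jp$ that are ancestors of the output. Given $\omega$, the output depends on this lap only through $(v^j,y^j)$.

Let $F(\omega,v,y)$ be the resulting probability of $o$, which is the same function under both laws. Since $\sum_y\Delta^{\tau_j}(y\mid z)=0$,
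$$\mathbb P_j(o)-\mathbb P_{j+1}(o)=\mathbb E_h\sum_{v,y}\big(F(\omega,v,y)-F(\omega,v,0)\big)\sum_z\pi_v(z)\Delta^{\tau_j}(y\mid z). \tag{B.3}$$
Here $\pi_v(z)=P(v,z\mid c^j)$ for $j\ge1$, because the sources of that lap have not yet been drawn. For $j=0$ we have $\pi_v(z)=P(v,z\mid c,w)$.

For $j\ge1$, note that $\sum_z\pi_v(z)^2/P(z\mid c^j)\le1$. Lemma 8(iii) then bounds (B.3) by the second and third sums in (B.2).

*Step 3: the lap $j=0$.* We claim that
$$|F(\omega,v,y)-F(\omega,v,0)|\le\theta^r.$$
The value $y^0$ first affects the ring at $c^{r+1}$. The return-line symbols entering $c^{r+2},\dots,c^{2r+1}$ descend from $y^1,\dots,y^r$. They depend neither on $y^0$ nor on the noise of the ring and feeds from $c^{r+1}$ onward.

Conditionally on these symbols, $c^{r+1},\dots,c^{2r+1}$ is a Markov chain whose kernels do not depend on $y^0$. Each of its $r$ kernels is the true kernel $c\mapsto v$ followed by another kernel. So each has contraction coefficient at most $\theta$, which proves the claim.

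For $h\ge2$, the claim and Lemma 8(iii) give the term $\Gamma_h$ and a contribution to the second sum. For $h=1$, apply Lemma 8(i) to each row in (B.3). If the initial state is fixed, apply Lemma 8(iii) instead, with $M(*)=k$. ∎

### B.5 Regret bounds (upper bounds in Theorems 1 and 2)

**Lemma 10 (Regret of the algorithm).** For every FMDP with structure $\Sigma_q(\varphi)$, the algorithm has expected regret
$$\tilde O\big(\kappa\sqrt{\Lambda T}+\sqrt{XK}+XH\big).$$
With a fixed initial state, the term $\sqrt{XK}$ is absent.

*Proof.* Episodes in which Lemma 8 fails contribute at most $KH/T=1$ in expectation. In the other episodes, Lemma 8(ii) and the choice of action bound the gap by
$$2\,\mathrm{TV}(\hat\mu,\mu)+2\sum_o\mu(o\mid s_h)\sqrt{L/M(o,a_h)}.$$
Insert (B.2) and take expectations. Conditional expectations become expectations of sums over observed transitions, laps and reward samples. Each of these is used by at most $D$ steps $h$, and every lap involved is complete.

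Consider a counter with at most $H$ increments per episode and $t\le T$ in total. At its $i$th increment, $M\ge\max\{1,i-H+1\}$. Summing over its increments gives
$$\sum M^{-1}\le H+1+\log T,\qquad \sum M^{-1/2}\le H+2\sqrt t. \tag{B.4}$$
Outside the table of $y$ there are $O(m)$ rows, and there are $O(1)$ types and pairs $(o,a)$. So the reward bonuses and the first and third sums in (B.2) contribute $\tilde O(H+\sqrt T)$. The second sum involves $(q+1)X$ counters and contributes $\tilde O(XH)$.

For $h\ge2$, the sources at step $h$ are independent of $c$ and of the counters. Averaging $\Gamma_h$ over them gives $\theta^r\chi(c)/\sqrt{M(c)}$. By Lemmas 6 and 7 and (B.4), these terms sum to
$$\lesssim\min\{\kappa\sqrt\Lambda,\sqrt X\}\,(H+\sqrt T)\le\kappa\sqrt{\Lambda T}+XH.$$

Finally, each episode has one lap of type $*$. If row $z$ occurs in $t_z$ of these laps, their total contribution is at most $\mathbb E\sum_z2\sqrt{t_z}\le2\sqrt{XK}$. With a fixed initial state it is at most $\sum_kk^{-1/2}\le2\sqrt K$. ∎

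If $K\ge X^2H$, then $XH\le\sqrt T$. For $q=2$ we have $\kappa=e^3$, $X=2^N$ and $\Lambda=2^{\mathrm{val}(\varphi)}$. This proves the upper bounds in both theorems.

## C Lower bounds

In this appendix all lines copy their inputs. The reward is the known function $\mathbb 1\{c_0=g_D\}$, so the action is a guess of the output.

### C.1 A testing lemma

Let $\mathcal U$ be a nonempty set of rows of $y$. Let $\nu\ge|\mathcal U|$ and $\varepsilon=\sqrt{|\mathcal U|/(6\nu)}$. Consider FMDPs $\mathcal M_\sigma$, indexed by $\sigma\in\{\pm1\}^{\mathcal U}$, that share the law of the initial states and all tables except that of $y$. Outside $\mathcal U$, set $y=0$. On a row $z\in\mathcal U$, let $y\in\{0,1\}$ have $\mathbb E(-1)^y=\varepsilon\sigma_z$.

**Lemma 11 (Assouad's argument).** Suppose there are disjoint sets of states $(\mathcal S_z)_{z\in\mathcal U}$, a set $\mathcal T$ of rounds $(k,h)$ with $h\le H-D$, and $\lambda>0$ with the following properties.

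(a) Rows in $\mathcal U$ are used at most $\nu$ times in total.

(b) In each round of $\mathcal T$, given the earlier history and the current value of $y$, the state lies in each $\mathcal S_z$ with probability at least $\lambda/|\mathcal U|$.

(c) Each $s\in\mathcal S_z$ has two distinct actions $a_{+1}(s)$ and $a_{-1}(s)$ such that, in every $\mathcal M_\sigma$, all actions other than $a_{\sigma_z}(s)$ have gap at least $\varepsilon/2$.

Then every algorithm has expected regret at least $\lambda\varepsilon|\mathcal T|/8$ on some $\mathcal M_\sigma$.

*Proof.* Let $\mathbb P_\sigma$ be the law of the whole interaction, and let $\sigma^z$ be $\sigma$ with coordinate $z$ flipped. Since $\varepsilon\le1/2$, each use of row $z$ contributes $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ to $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^z})$. By (a), Pinsker's inequality and Jensen's inequality,
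$$\frac1{|\mathcal U|}\sum_z\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^z})\le\sqrt{\frac{3\varepsilon^2\nu}{2|\mathcal U|}}=\frac12.$$

Fix a round in $\mathcal T$. Let $E_z(\sigma)$ be the probability under $\mathbb P_\sigma$ that the state $s$ lies in $\mathcal S_z$ and the action differs from $a_{\sigma_z}(s)$.

Given the earlier history and the current $y$, the law of the remaining components and the action does not depend on $\sigma$. Every action is wrong for at least one sign. By (b), the two conditional error probabilities therefore sum to at least $\lambda/|\mathcal U|$. Integrating against the minimum of the two laws gives
$$E_z(\sigma)+E_z(\sigma^z)\ge\frac\lambda{|\mathcal U|}\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^z})\big).$$
Hence the average of $\sum_zE_z(\sigma)$ over $\sigma$ is at least $\lambda/4$. Now use (c) and (B.1), in which all gaps are nonnegative. ∎

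### C.2 Fixed initial state

Take an assignment satisfying $\mathrm{val}(\varphi)\ge1$ clauses. In each satisfied clause choose one true occurrence as its *witness*. Call the source of one witness's tap the *gate*, and put $f=1/(16r)$. Start every episode at the all-zero state, and use these tables.

- The gate is $1$ with probability $f$ and $0$ otherwise. The sources of the other witnesses are uniform on $\{0,\dots,q-1\}$. All remaining sources are uniform on $\{1,\dots,q-1\}$.
- A component on a true branch copies its feed.
- A component on a false branch is $0$ if its predecessor is $0$, and otherwise copies its feed.
- For $i\ge1$, the junction $c_i$ is the indicator that the end of the false branch is nonzero.
- A clause component records one input exactly, and the other two with $0$ replaced by $1$. The exact input is the witness, if the clause has one. This uses $q(q-1)^2$ values.
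- The junction $c_0$ becomes $(v+d_{rp}+\xi)\bmod2$, where $\xi$ is a fresh Bernoulli$(f)$ variable.

A lap starting with $c_0\in\{0,1\}$ ends with $v=c_0$. If $c_0=1$ and the gate is $1$, every tap equals its source. The row is then uniform on a set $\mathcal U$ of size $\Lambda/q$. If the gate is $0$, the row lies outside $\mathcal U$.

Let $\mathcal S_z$ be the set of states with $c_0=1$ and gate $1$ whose sources produce the row $z\in\mathcal U$. Let $\mathcal T$ contain all rounds with $2\le h\le H-D$, so that $|\mathcal T|\ge T/2$. Condition (a) holds with $\nu=T$. Condition (b) holds with $\lambda=f^2$, because $c_0=1$ has conditional probability at least $f$ and the sources are fresh.

For (c), fix $s_h\in\mathcal S_z$. By the description of the cone in Section B.1, the output is
$$\psi(s_h)+y^0+\zeta\pmod2.$$
Here $\psi(s_h)$ is the sum of $c_0$ and $r$ visible entries of the return line. The term $\zeta$ is the sum of $y^1,\dots,y^r$ and $2r+1$ copies of $\xi$.

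Given $s_h$, the row $z^0=z$ is determined and $\zeta$ is independent of $y^0$. Each of the $3r+1$ terms of $\zeta$ is nonzero with probability at most $f$, so $\mathbb E[(-1)^\zeta\mid s_h]\ge1/2$. Thus $\mathbb E[(-1)^{\text{output}}\mid s_h]$ has sign $(-1)^{\psi(s_h)}\sigma_z$ and magnitude at least $\varepsilon/2$. Actions outside $\{0,1\}$ earn nothing, so (c) holds.

Lemma 11 now gives
$$\mathfrak R_{\rm fix}\ge\frac{f^2T}{16}\sqrt{\frac{\Lambda}{6qT}}=\tilde\Omega(\sqrt{\Lambda T}),$$
since $r\le m$.

### C.3 Arbitrary initial states

Use the following tables, with sums taken modulo $q$.

- Every source becomes $0$.
- A branch component is the sum of its predecessor and its feed.
- For $i\ge1$, the junction $c_i$ copies the end of the positive branch.
- Each clause component applies a fixed surjection from triples onto its alphabet, with $(0,0,0)\mapsto0$.
- The junction $c_0$ becomes $v+d_{rp}$.

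In a lap with zero sources, every ring component equals $c_0$. Such laps produce at most $q$ rows, including the zero row. Let $\mathcal U$ be the set of all other rows, so $|\mathcal U|\ge X-q\ge X/2$.

Solving for the sources in layer order, we can give the branch components any prescribed values. So for each $z\in\mathcal U$ there is a state $s^z$, zero outside the sources, whose first lap has row $z$. Draw the initial states independently and uniformly from these states. Put $\mathcal S_z=\{s^z\}$, and let $\mathcal T$ contain the first round of each episode.

In each episode only the first lap uses a row of $\mathcal U$. Hence (a) and (b) hold with $\nu=K$ and $\lambda=1$. The output for $h=1$ is $v^0+y^0$, where $v^0$ is determined by $s^z$. Hence (c) holds with $a_{+1}=v^0$ and $a_{-1}=v^0+1$.

Lemma 11 gives regret $\Omega(\sqrt{XK})$. By averaging, the same bound holds for some deterministic sequence of initial states. Together with $\mathfrak R_{\rm arb}\ge\mathfrak R_{\rm fix}$, this completes the proofs of Theorems 1 and 2. ∎

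## D Proofs of the hardness results

We use Håstad's theorem [19]. For every $\eta>0$, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those with $\mathrm{val}(\varphi)\le(7/8+\eta)N$.

### D.1 Proof of Theorem 3

It is NP-hard to distinguish $\mathrm{val}(\varphi)=N$ from $\mathrm{val}(\varphi)\le8N/9$. Repeat every clause equally often, until $N$ exceeds a sufficiently large constant and $(4q)^n\le e^{N/(18q)}$. This takes polynomial time and preserves the satisfiable fraction.

Build $\Sigma_q(\varphi)$, and set $H=3DX$ and $K=(SH)^b$. These numbers have polynomially many bits and satisfy the assumptions of Theorems 1 and 2. Also $XK\le T$, and $\log(ST)$ is polynomial in $N$. So for a fixed polynomial $W$,
$$\mathfrak R\ge\frac{\sqrt{XT}}{W(N)}\quad\text{if }\mathrm{val}(\varphi)=N,$$
$$\mathfrak R\le W(N)\,e^{-N/(36q)}\sqrt{XT}\quad\text{if }\mathrm{val}(\varphi)\le8N/9.$$
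The second bound uses $(1-1/q)^{N/9}\le e^{-N/(9q)}$.

Since $m=O(N^{11})$, the ratio of the two thresholds exceeds $2^{2m^{1/12}}$ for large $N$. An approximation within $2^{m^{1/12}}$ would distinguish the two cases, which proves (a).

For (b), suppose the certificates always exist. Then a bound below the first threshold has a short certificate in the second case. By soundness, it has none in the first case. This puts a coNP-hard problem in NP. ∎

### D.2 Proofs of Corollaries 4 and 5

Take $q=2$ and $H=3D\le3m$. Then $U=\tilde\Theta(\sqrt{XT})$, with $X=2^N$.

For Corollary 4, set $K=(SH)^b$. By Theorem 1, satisfiable formulas give $\mathfrak R_{\rm fix}=\tilde\Theta(U)$. Formulas with $\mathrm{val}(\varphi)\le(7/8+\eta)N$ give $\mathfrak R_{\rm fix}=\tilde O(UX^{-1/16+\eta/2})$. For large $N$, the hidden factor is at most $X^{\eta/2}$.

For Corollary 5, let $\varphi$ consist of $N/2$ copies each of $x\vee x\vee x$ and $\neg x\vee\neg x\vee\neg x$. Then $\mathrm{val}(\varphi)=N/2$ and $K=\tilde\Theta(T)$, and Theorem 1 gives both rates. ∎

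## E Standard inequalities

The *contraction coefficient* of a kernel is the largest total variation distance between two of its rows. It is at most $1$ and is submultiplicative under composition; see, for example, [18].

**Lemma 12 (Overlap and Hellinger distance).**

(a) The overlap $1-\mathrm{TV}(P,Q)=\sum\min\{P,Q\}$ does not decrease when a common kernel is applied. For two product laws, it is at least the product of the overlaps of the factors.

(b) $\mathsf H$ is a metric, and $\mathrm{TV}\le\mathsf H$.

(c) If $0\le G\le G_{\max}$, then $\mathbb E_QG\le2\mathbb E_PG+2G_{\max}\mathsf H^2(P,Q)$.

*Proof.* Part (a) is data processing together with $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$. For (b), $\mathsf H$ is the Euclidean distance between $\sqrt P$ and $\sqrt Q$, and the inequality is Cauchy–Schwarz. Part (c) follows from the pointwise bound $Q\le2P+2(\sqrt Q-\sqrt P)^2$. ∎

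**Lemma 13 (Empirical distributions).** Let $\hat P$ be the empirical law of $t\ge1$ i.i.d. samples from a law $P$ on $b$ points. Then $\mathsf H^2(\hat P,P)\le6bL/t$ with probability at least $1-2be^{-L}$.

*Proof.* With this probability, Bernstein's inequality gives $|\hat P(i)-P(i)|\le\sqrt{2P(i)L/t}+L/t$ for all $i$. If $P(i)\le L/t$, bound $(\sqrt{\hat P(i)}-\sqrt{P(i)})^2$ by $|\hat P(i)-P(i)|$. Otherwise bound it by $(\hat P(i)-P(i))^2/P(i)$. In both cases it is at most $6L/t$. ∎
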